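# Escape Clearance and Finite-Graph Bounds for Cumulative Hole Area in Planar Robot Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar swarm driven by the regularized harmonic-covariance feedback of Liu and Bhattacharya. They proved that if the model data and a safe initial state can be approximated to any accuracy with known error, then finite offline calculations yield rational numbers increasing to the cumulative hole area, which may be infinite. We give a simpler proof under the same hypothesis. We keep their stopping rule and replace the two subroutines that it calls. Holes are described by two 1-Lipschitz functions: the distance to the agents, and the best clearance of an escape to infinity. Time integrals are bracketed by the cheapest and the most expensive walk in a finite graph. The proof uses no occupation measures, winding numbers or quantifier elimination. A separate appendix proves the theorem for the original subroutines as well.

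## I. Introduction

A team of robots with disk-shaped sensors can surround a region without covering it. Such a region is a *hole*, and the time integral $C$ of the normalized hole area measures how well a controller removes holes. Liu and Bhattacharya [1, Theorem 4] showed that, for their controller, $C$ is the limit of a nondecreasing rational sequence computed from approximations of the model and of a safe initial state. Two obstacles arise: the hole area is discontinuous in the positions, and the trajectory is not part of the input.

They treat the first obstacle by averaging winding-number areas over all graphs on the agents. For the second they use occupation-measure relaxations [2], which converge by a uniqueness lemma and weak compactness. Triangulations, Carathéodory's theorem and real quantifier elimination then make these relaxations finite.

Related tools include maximal breach paths in sensor networks [3] and grayscale reconstruction in image analysis [4], from which we borrow the max–min definition of clearance. Bounding costs by shortest paths in a discretized state space is the set-oriented method of Junge and Osinga [5], and our error recursion is the classical one for Euler's method. Computability of solutions of locally Lipschitz equations is known in general [6], although we do not invoke it. The energy estimate, the approximation from below and the stopping rule come from [1]. We contribute the following:

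- A one-line formula for Lipschitz functions that increase to the hole area (Section III-C.2).
- Finite-graph bounds on their time integrals, with an explicit gap. These prove the theorem for every safe initial state, given approximations of that state and of the model data (Sections III-C.3 and III-C.4).

Section II recalls the model. Section III and the two proofs in Appendix A form the complete argument, which relies on no result of [1]. Since the theorem in [1] is phrased through a particular procedure, Appendix B also proves it for the subroutines used there. Nothing else depends on Appendix B.

## II. Problem Formulation and Closed-Loop Model

The state of the $N$ agents is $z=(q,v)$, with positions $q_i\in\mathbb R^2$ and velocities $v_i\in\mathbb R^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest Euclidean norm of a planar block. Each agent senses the open disk of radius $r_s$ about $q_i$.

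### A. The regularized feedback

For each pair $e=\{i<j\}$ put $u_e=q_j-q_i$. For each triple $f$ put $R_f=\min_c\max_{i\in f}|q_i-c|$. Let $\eta(s)=\exp(-1/s)$ for $s>0$ and $\eta(s)=0$ otherwise, and set

$$
\chi(s)=\frac{\eta(s)}{\eta(s)+\eta(1-s)},\qquad
a_e=\chi\Big(\frac{2r_s-|u_e|}{\varepsilon_E}\Big),\qquad
b_f=\chi\Big(\frac{r_s-R_f}{\varepsilon_F}\Big).
$$

The regularized Hodge Laplacian $L_w$ is a matrix indexed by pairs. We need only that its entries are given integer polynomials in the $a_e$ and $b_f$. For a fixed filter polynomial $p$ and a fixed probe matrix $Z$, let $Y_e$ be row $e$ of $p(L_w)Z$. The feedback $F^H$ of [1] is

$$
G_i=\lambda_RI+\sum_{e\ni i}a_e^2\frac{u_eu_e^\top}{|u_e|^2},\qquad
P_i=G_i^{-1}\sum_{e\ni i}a_e\frac{u_eY_e}{|u_e|^2},\qquad
s_e=\frac{u_e^\top(P_iP_i^\top+P_jP_j^\top)u_e}{2|u_e|^2},
$$

$$
F_i^{\rm raw}=\kappa\sum_{j\ne i}a_{ij}s_{ij}(q_j-q_i),\qquad
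F_i^H=\frac{c_HF_i^{\rm raw}}{\max\{c_H,\max_l|F_l^{\rm raw}|\}}.
$$

In particular, $|F_i^H|\le c_H$.

### B. Agents and dynamics

Given $0<a<b$, the repulsive potential at distance $s>a$ is

$$
\Phi(s)=\frac\gamma2\,\frac{\xi^4}{\tau_U^2+\xi^2},\qquad \xi=\frac{(b-s)_+}{s-a},
\qquad\text{so that}\qquad
\Phi'(s)=-\frac{\gamma(b-a)\,\xi^3(2\tau_U^2+\xi^2)}{(s-a)^2(\tau_U^2+\xi^2)^2}.
$$

The closed loop $\dot z=F(z)$ is

$$
\dot q_i=v_i,\qquad
\dot v_i=-\nabla_{q_i}\sum_e\Phi(|u_e|)-\alpha\sum_{j\ne i}a_{ij}^2(v_i-v_j)+F_i^H. \tag{1}
$$

It is defined on the set $\Omega$ of *safe* states, those with $|u_e|>a$ for all $e$. Here $\alpha\ge0$, and the other scalar parameters are positive. These parameters, the coefficients of $p$ and the entries of $Z$ are the *model data*.

## III. Well-Posedness and Bounds on the Cumulative Area

We answer two questions in turn.

1. Can the motion up to a given time be confined to a known compact set?
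2. Can the cumulative hole area be approached from below using only the model data and the initial state?

### A. The cost and the assumption

Let $d(q,y)=\min_i|y-q_i|$. The uncovered set is $\{y:d(q,y)\ge r_s\}$. Its bounded components are the holes, and $H(q)$ is their union. Put

$$
h(q)=\frac{\operatorname{area}H(q)}{(8Nr_s)^2},\qquad C=\int_0^\infty h(q(t))\,dt\in[0,\infty].
$$

We make one assumption.

**(A)** The initial state $z_0$ is safe, and rational approximations of $z_0$ and of the model data are available to any prescribed accuracy.

No condition is placed on how holes appear, split or merge. Measurability of $h(q(t))$ will follow from the proof.

Call a function *effective* on a set $K$ if finite calculations from these approximations give

- an integer bounding its norm and its Lipschitz constant on $K$, and
- its value at any rational point of $K$, to any prescribed accuracy.

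For an integer $Q$ and a rational $r>a$, we use the compact sets

$$
K(Q,r)=\{z:\|z\|\le Q,\ |u_e|\ge r\text{ for all }e\}\subset\Omega .
$$

### B. Well-posedness

**Proposition 1.** *Under (A), the field $F$ is effective on every $K(Q,r)$, and (1) has a unique solution $z:[0,\infty)\to\Omega$ starting at $z_0$. For each integer $T\ge1$ one can compute a set $K_T=K(Q,r)$ and a rational $\sigma>0$ such that $K_T$ contains every point within distance $\sigma$ of $z([0,T])$.*

*Proof.* Effective functions are closed under sums, products, maxima, Euclidean norms and composition with the 1-Lipschitz function $\eta$. They are closed under reciprocals when a positive lower bound is known. The radius $R_f$ is effective, since it is 1-Lipschitz in $q$ and is the minimum of a 1-Lipschitz function of $c\in[-Q,Q]^2$. Section II builds $F$ by these operations. Each denominator is a product of positive constants and factors satisfying

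$$
|u_e|\ge r,\qquad |u_e|-a\ge r-a,\qquad \eta(s)+\eta(1-s)\ge\exp(-2),
$$

$$
\det G_i\ge\lambda_R^2,\qquad \tau_U^2+\xi^2\ge\tau_U^2,\qquad \max\{c_H,\cdot\}\ge c_H .
$$

Thus $F$ is effective. In particular it is locally Lipschitz on $\Omega$, so there is a unique maximal solution.

The energy $E=\frac12|v|^2+\sum_e\Phi(|u_e|)$ satisfies

$$
\dot E=\sum_iv_i^\top F_i^H-\alpha\sum_{i<j}a_{ij}^2|v_i-v_j|^2\le E+Nc_H^2 .
$$

Compute an integer $\bar E>e^T(E(0)+Nc_H^2)$. While the solution exists and $t\le T$, we have $E<\bar E$. Hence $\|v\|\le2\bar E$ and $\|q\|\le\|z_0\|+2T\bar E$.

Since $\Phi$ is nonincreasing and diverges at $a$, a search finds a rational $r'>a$ with $\Phi(r')>\bar E$, and all $|u_e|$ stay above $r'$. The solution therefore remains in a compact subset of $\Omega$ and extends past $T$. Take an integer $Q\ge\|z_0\|+2T\bar E+1$, a rational $r\in(a,r')$, and $\sigma=\min\{1,(r'-r)/2\}$. ∎

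### C. Construction of the lower bounds

#### 1) Outline

For each integer $T\ge1$ we construct a continuous function $g_T$ of the positions such that

$$
g_T\text{ is effective on every }K(Q,r),\qquad 0\le g_T(q)\uparrow h(q)\quad\text{as }T\to\infty. \tag{2}
$$

Writing $A_T=\int_0^Tg_T(q(t))\,dt$, we then compute rationals with

$$
L_{T,m}\le A_T\le U_{T,m},\qquad U_{T,m}-L_{T,m}\to0\quad\text{as }m\to\infty. \tag{3}
$$

The theorem follows from (2) and (3) alone.

#### 2) Approximating the hole area

The *clearance* of a set $X\subset\mathbb R^2$ is $\inf_{w\in X}d(q,w)$. The *escape clearance* $\rho(q,y)$ is the supremum of the clearances of all unbounded connected sets containing $y$. Clearly $0\le\rho\le d$.

**Lemma 2.** *Let the square $S=[-Q,Q]^2$ contain $q_1,\dots,q_N$.*

*(i) The function $\rho$ is 1-Lipschitz in $q$ and in $y$, and $\rho(q,y)=d(q,y)$ for $y\notin S$.*

*(ii) $H(q)=\{y:\rho(q,y)<r_s\le d(q,y)\}$.*

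*(iii) Divide $S$ into squares of side $\varepsilon$, and let $y$ be a grid vertex. Then $\rho(q,y)$ is within $2\varepsilon$ of $\max_\pi\min_w d(q,w)$, where $\pi$ runs over the simple grid paths from $y$ to $\partial S$ and $w$ runs over the vertices of $\pi$.*

Appendix A gives the proof. The lemma explains the jumps of $h$: a hole opens to the exterior when the continuous quantity $\rho$ reaches $r_s$. We soften both thresholds in (ii) and define

$$
g_T(q)=\frac1{(8Nr_s)^2}\int_{\mathbb R^2}\min\big\{1,\ T(r_s-\rho(q,y))_+,\ T(d(q,y)-r_s)_+\big\}\,dy. \tag{4}
$$

As $T\to\infty$, the integrand increases to the indicator of $\{\rho<r_s<d\}$. By (ii), this set differs from $H(q)$ only on the $N$ sensing circles. Hence $g_T\uparrow h$.

For $\|q\|\le Q$, part (i) shows that the integrand vanishes outside $S$ and is $T$-Lipschitz in $q$ and in $y$. So $4Q^2T/(8Nr_s)^2$ bounds both $g_T$ and its Lipschitz constant. A Riemann sum on the grid of (iii), with $\rho$ replaced by the finite max–min, approximates the integral in (4) within $16Q^2T\varepsilon$. This proves (2).

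#### 3) Bounding the time integral on a finite graph

Fix $T$, and regard $g_T$ as a function of the state. Compute an integer $M\ge1/\sigma$ that bounds $\|F\|$ and the Lipschitz constants of $F$ and $g_T$ on $K_T$. For $m\ge1$ put

$$
\delta=2^{-m}/M,\qquad n=T/\delta .
$$

The vertices of the graph are the finitely many points of the lattice $\delta^2\mathbb Z^{4N}$ in $K_T$. At each vertex $x$, store rational values $\widehat F(x)$ and $\widehat g(x)$ within $\delta$ of $F(x)$ and $g_T(x)$. Draw an arrow $x\to x'$ when

$$
\|x'-x-\delta\widehat F(x)\|\le5M^2\delta^2. \tag{5}
$$

After squaring, both (5) and membership in $K_T$ are comparisons of rationals.

A walk $x_0\to\dots\to x_n$ has *cost* $\delta\sum_{k<n}\widehat g(x_k)$. Let $V^-(x)$ and $V^+(x)$ be the least and greatest costs of the finitely many $n$-step walks from $x$, whenever there is one. These tables are built from the model on $K_T$ and use no value of the trajectory.

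Now round an approximation of $z_0$ of accuracy $\delta^2/4$ to a nearest lattice point $x_0$. Then $\|x_0-z_0\|\le\delta^2\le\sigma$, so $x_0$ is a vertex. Set

$$
L_{T,m}=V^-(x_0)-3M^2T\delta,\qquad U_{T,m}=V^+(x_0)+3M^2T\delta. \tag{6}
$$

**Lemma 3.** *Under (A), there is an $n$-step walk from $x_0$, and the rationals (6) satisfy*

$$
L_{T,m}\le A_T\le U_{T,m},\qquad U_{T,m}-L_{T,m}\le22\,MT\,e^{MT}\,2^{-m}.
$$

This lemma, also proved in Appendix A, gives (3).

#### 4) Passing to the infinite horizon

We apply the stopping rule of [1, (24)]. With $c_0=0$, let

$$
m_T=\min\{m\ge1:U_{T,m}-L_{T,m}<2^{-T}\},\qquad c_T=\max\{c_{T-1},0,L_{T,m_T}\}. \tag{7}
$$

The search for $m_T$ ends by (3). By (2), the measurable functions $\mathbf 1_{[0,T]}(t)\,g_T(q(t))$ increase to $h(q(t))$. So $h(q(t))$ is measurable, and $A_T\uparrow C$ by monotone convergence. Since $L_{T',m}\le A_{T'}\le A_T$ for $T'\le T$, and $A_T\ge0$, rule (7) gives

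$$
A_T-2^{-T}<c_T\le A_T .
$$

We have proved the theorem of Liu and Bhattacharya.

**Theorem 4.** *Suppose that the model data and the safe initial state $z_0$ can be approximated by rationals to any prescribed accuracy. For each integer $T\ge1$, rule (7) returns a rational number $c_T$ after finitely many steps that use only these data, and*

$$
c_T\uparrow C=\int_0^\infty h(q(t))\,dt,
$$

*whether $C$ is finite or infinite.*

In particular, $C<\infty$ if and only if $(c_T)$ is bounded. In that case the tails of the integral tend to zero, and so does the average of $h(q(\cdot))$ over a moving window of fixed length.

## IV. Conclusion and Future Work

Under (A), the approximation of $C$ from below rests on two elementary facts. Holes are cut out by two Lipschitz functions, and the rounded trajectory is a walk in a finite graph whose other walks from the same vertex stay close to it. The resulting algorithm is still impractical, because the graph discretizes a space of dimension $4N$ and the gap in Lemma 3 contains the factor $e^{MT}$. As in [1], the procedure does not decide whether $C$ is finite. Checkable conditions for finiteness would be a natural next step.

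## Appendix A. Proofs

*Proof of Lemma 2.* (i) Moving each agent by at most $\varepsilon$, or translating $X$ by a vector of length at most $\varepsilon$, changes the clearance of $X$ by at most $\varepsilon$. This gives both Lipschitz bounds. From any point not in the interior of $S$, there is an axis-parallel *outward ray* along which the distance to every agent increases. Hence $\rho=d$ at such points.

For the other two parts we use the following description:

$$
\text{for }y\in S,\quad \rho(q,y)\text{ is the supremum of the clearances of paths in }S\text{ from }y\text{ to }\partial S. \tag{8}
$$

Indeed, appending an outward ray to such a path makes it unbounded and preserves its clearance. Conversely, if $s<\rho(q,y)$, the component of $y$ in the open set $\{d>s\}$ is unbounded and path connected. It contains a path from $y$ that leaves $S$, and we stop this path at its first point on $\partial S$.

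(ii) Let $y$ be uncovered. If its uncovered component is unbounded, then $\rho(q,y)\ge r_s$ by definition.

Conversely, suppose that $\rho(q,y)\ge r_s$. If $y\notin S$, its outward ray is uncovered. If $y\in S$, let $X_k$ be the component of $y$ in $S\cap\{d\ge r_s-1/k\}$. These sets are compact, connected and decreasing, and each meets $\partial S$ by (8). Their intersection is therefore connected and meets $\partial S$. It contains $y$ and is uncovered, and we may append an outward ray to it. In both cases $y$ lies in no hole.

(iii) Every point of a grid path is within $\varepsilon$ of one of its vertices. By (8), the max–min is thus at most $\rho+\varepsilon$. Conversely, take any path in $S$ from $y$ to $\partial S$. The sides of the closed grid squares that it meets form a connected graph containing $y$ and a vertex on $\partial S$. Every vertex of this graph is within $2\varepsilon$ of the path. By (8), the max–min is at least $\rho-2\varepsilon$. ∎

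*Proof of Lemma 3.* Put $z_k=z(k\delta)$. Take any vertices $x_1,\dots,x_n$, and put $\Delta_k=\|x_k-z_k\|$ for $0\le k\le n$. For $t\in[k\delta,(k+1)\delta]$ we have $\|z(t)-x_k\|\le M\delta+\Delta_k$. So $\widehat F(x_k)$ and $\widehat g(x_k)$ differ from $F(z(t))$ and $g_T(z(t))$, respectively, by at most

$$
\delta+M(M\delta+\Delta_k)\le 2M^2\delta+M\Delta_k .
$$

Integrating in $t$ gives

$$
\|z_{k+1}-z_k-\delta\widehat F(x_k)\|\le2M^2\delta^2+M\delta\Delta_k, \tag{9}
$$

$$
\Big|A_T-\delta\sum_{k<n}\widehat g(x_k)\Big|\le MT\big(2M\delta+\max_k\Delta_k\big). \tag{10}
$$

First let $x_k$, for $k\ge1$, be a lattice point nearest to $z_k$. Then $\Delta_k\le\delta^2\le\sigma$ for all $k$, so these points are vertices. By (9),

$$
\|x_{k+1}-x_k-\delta\widehat F(x_k)\|\le2\delta^2+2M^2\delta^2+M\delta^3\le5M^2\delta^2,
$$

so they form a walk. By (10), its cost is within $3M^2T\delta$ of $A_T$. Hence $L_{T,m}\le A_T\le U_{T,m}$.

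Now take any $n$-step walk from $x_0$. By (5) and (9),

$$
\Delta_{k+1}\le(1+M\delta)\Delta_k+7M^2\delta^2 .
$$

Induction gives

$$
\Delta_k+7M\delta\le(1+M\delta)^k(\delta^2+7M\delta)\le8M\delta\,e^{MT}.
$$

By (10), the cost of the walk is within $8M^2T\delta\,e^{MT}$ of $A_T$. Therefore

$$
U_{T,m}-L_{T,m}\le(16e^{MT}+6)M^2T\delta\le22\,MT\,e^{MT}\,2^{-m}.\qquad ∎
$$

## Appendix B. The Original Constructions

Section III-C.4 uses only (2) and (3). We verify both, under (A), for the subroutines of [1]. Theorem 4 then holds for that procedure too.

### A. The graph average satisfies (2)

Draw a graph $\mathcal E$ on the agents with straight edges. Let $h_{\mathcal E}(q)$ be the normalized area of the uncovered points about which some cycle of $\mathcal E$ has nonzero winding number. In place of (4), [1] uses the expectation of $h_{\mathcal E}(q)$ when each edge $e$ is present independently with probability $\min\{1,T(4r_s^2-|u_e|^2)_+\}$.

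Effectiveness follows from a swept-area estimate, as in [1]. For $\|q\|\le Q$, all counted points lie in $S$. If $y$ is farther than $3\varepsilon$ from all edges and sensing circles, then moving $y$, the agents and $r_s$ by at most $\varepsilon$ each does not affect whether $y$ is counted. For $\varepsilon\le1$, the remaining points have area at most a computable multiple of $\varepsilon$. This gives a Lipschitz constant for $h_{\mathcal E}$ and an error bound for counting grid points. So $h_{\mathcal E}$ and its expectation are effective.

The edge probabilities are nondecreasing in $T$ and eventually select exactly the sensing graph $\{e:|u_e|<2r_s\}$. Also, $h_{\mathcal E}$ is nondecreasing in $\mathcal E$. It remains to show that an uncovered point $y$ lies in a hole if and only if a cycle of the sensing graph winds about it.

Every such cycle is covered. Its winding number is therefore constant on the uncovered component of $y$, and it vanishes outside $S$. This proves the "if" part.

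Suppose that no cycle winds about $y$. Choose continuous branches of $\arg(w-y)$ on the sensing disks that agree along a spanning forest. The zero winding numbers make them agree on every overlap, so they define a branch $\theta$ on the covered set. If $y$ were in a hole, Lemma 2 would give $s$ with $\rho(q,y)<s<r_s$. The component $O$ of $y$ in $\{d>s\}$ would be bounded, with covered boundary. Extend $\theta|_{\partial O}$ to $\overline O$ by Tietze's theorem. The map equal to $(\cos\theta,\sin\theta)$ on $\overline O$ and to $(w-y)/|w-y|$ elsewhere is then continuous from the plane to the unit circle. It has degree one on large circles, which is impossible.

### B. The finite optimization satisfies (3)

Fix $T$, and let $g=g_T$ satisfy (2). Here $K_T$ may be any subset of a set $K(Q,r)$ that contains $z([0,T])$ and is defined by finitely many non-strict rational polynomial inequalities. This includes the choice in [1].

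Interpolation on fine rational triangulations gives continuous piecewise-affine functions $F_k$ and $\widehat g_k$, with rational coefficients, within Euclidean distance $2^{-k}$ of $F$ and $g$ on $K_T$. Put $\mathcal L=\partial_t+F^\top\nabla_x$ and $\mathcal L_k=\partial_t+F_k^\top\nabla_x$. List the rational polynomials in $(t,x)$ that vanish at $t=T$ as $\psi_1,\psi_2,\dots$. Choose rationals $\Gamma_\ell\ge|\nabla_x\psi_\ell|$ on $[0,T]\times K_T$, and rationals $\beta_{\ell k}$ within $2^{-k}$ of $\psi_\ell(0,z_0)$.

Given $m^2+2$ points $(t_j,x_j)\in[0,T]\times K_T$ and weights $w_j\ge0$ of sum $T$, write $\langle f\rangle=\sum_jw_jf(t_j,x_j)$. Let $j_m^-$ and $j_m^+$ be the minimum and maximum of $\langle\widehat g_m\rangle$ subject to

$$
|\langle\mathcal L_k\psi_\ell\rangle+\beta_{\ell k}|\le(T\Gamma_\ell+1)2^{-k},\qquad 1\le\ell,k\le m. \tag{11}
$$

The bounds of [1] are $j_m^\pm\pm T2^{-m}$, rounded outward by at most $2^{-m}$. Bisection computes them, because solvability of rational polynomial inequalities over the reals is decidable (Tarski).

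Along the trajectory, $\int_0^T\mathcal L\psi_\ell\,dt=-\psi_\ell(0,z_0)$. So (11) holds with time integrals in place of $\langle\cdot\rangle$. By Carathéodory's theorem in $\mathbb R^{m^2+1}$, some choice of points and weights reproduces these $m^2$ integrals and that of $\widehat g_m$. Hence the bounds enclose $A_T$.

To show that $j_m^\pm\to A_T$, we replace the weak-compactness argument of [1] by two explicit dual certificates, in the spirit of [2], [7]. Their quadratic term comes from [1, Lemma A]. Let $\lambda$ be a Euclidean Lipschitz constant of $F$ on $K_T$. Given $\varepsilon>0$, choose $\Lambda\ge0$ with $|g(x)-g(x')|\le\varepsilon+\Lambda|x-x'|^2$ on $K_T$, and put

$$
\Psi_\pm(t,x)=\pm\int_t^Tg(z(s))\,ds-\Lambda(T-t)\,e^{2\lambda(T-t)}\,|x-z(t)|^2 .
$$

Then $\Psi_\pm(T,\cdot)=0$ and $\Psi_\pm(0,z_0)=\pm A_T$. Since $(x-z)^\top(F(x)-F(z))\le\lambda|x-z|^2$, on $[0,T]\times K_T$ we have

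$$
\mathcal L\Psi_\pm\pm g(x)\ \ge\ \pm\big(g(x)-g(z(t))\big)+\Lambda|x-z(t)|^2\ \ge\ -\varepsilon .
$$

Approximate $\Psi_\pm$ in $C^1$ on a box containing this set by a rational polynomial, and subtract that polynomial's value at $t=T$. For each sign, this yields an index $\ell$ with

$$
\mathcal L\psi_\ell\pm g\ge-2\varepsilon,\qquad \psi_\ell(0,z_0)\ge\pm A_T-\varepsilon .
$$

For $m\ge\ell$, the single constraint $(\ell,m)$ in (11) gives

$$
\langle\mathcal L\psi_\ell\rangle\le-\psi_\ell(0,z_0)+2(T\Gamma_\ell+1)2^{-m}.
$$

Every feasible choice of points and weights therefore satisfies

$$
\pm\big(\langle g\rangle-A_T\big)\ge-(2T+1)\varepsilon-2(T\Gamma_\ell+1)2^{-m}.
$$

Since $|\langle\widehat g_m\rangle-\langle g\rangle|\le T2^{-m}$, letting $m\to\infty$ and then $\varepsilon\to0$ gives $j_m^\pm\to A_T$. This proves (3). ∎
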